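# AN ELEMENTARY PROOF THAT KERNEL HAZARD RATE ESTIMATORS CAN BE MONOTONISED BY REWEIGHTING

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Gifford, Gijbels, Hall and Huang stated that, with high probability, reweighting the data can make a kernel hazard rate estimator increase, or decrease, on any compact interval near which the sampled density is bounded away from zero. Their outline proof rests on strong approximation. We give a short, elementary proof for compactly supported kernels with a bounded, Riemann integrable derivative. The weights come from rounding a Laplace variable to the nearest datum, and the only probabilistic step is to bound the chance that an interval is empty. The exponent in the failure probability improves from $nh^3$ to $nh$, where $n$ is sample size and $h$ is bandwidth. Riemann integrability is not listed in the original statement, but it cannot be deleted: for one kernel with a bounded derivative, that statement fails in both directions.

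KEYWORDS. Biased bootstrap, monotone hazard rate, nearest neighbour, Pompeiu derivative, spacings.

SHORT TITLE. Monotonising by reweighting.

## 1. INTRODUCTION

A smooth, monotone estimator of a hazard rate may be obtained by smoothing an isotonic estimator; see for example Groeneboom and Jongbloed (2011). Alternatively, one may start from a kernel estimator and alter the weights of the data, as in the biased bootstrap of Hall and Presnell (1999). The second route was proposed by Gifford, Gijbels, Hall and Huang, in a manuscript that we call GGHH and that was published as Hall, Huang, Gifford and Gijbels (2001). Our references are to the manuscript.

That route is available only if suitable weights exist. The main theorem of GGHH, their Theorem 4.1, asserts that the probability $\pi_\pm$ that some strictly positive weights give the estimator a derivative of sign $\pm$ throughout a compact interval satisfies

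$$\pi_\pm = 1-O\{h^{-1}\exp(-Bnh^3)\} \tag{1.1}$$

for some $B>0$. The hypotheses are recalled in section 3. In the outline proof, weights are chosen so that the density estimator has a small, linear mean, and the remaining mass is placed outside the interval. Fluctuations of the estimator and of its derivative are then controlled uniformly by the approximation of Komlós, Major and Tusnády (1975). We know of no simpler proof in the literature. The closest related argument is that of Hall and Huang (2001), who treated monotone regression by a deterministic construction, under sign conditions on the derivatives of the individual weight functions.

In this paper we show that no fluctuation theory is needed. If the data leave no gap wider than a fixed fraction of the bandwidth, then explicit weights work, by one integration by parts. The weights do not involve the sampled density, and the kernel's derivative may change sign arbitrarily often.

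Two ingredients are borrowed. The idea of making the density estimator small on the interval, so that its slope decides the sign of the hazard's slope, is from GGHH. Weighting points by the measure of their nearest-neighbour cells is a familiar quadrature device; see Yakowitz, Krimmel and Szidarovszky (1978) and Leluc, Portier, Zhuman and Segers (2023). What we add is to use that device with an exponential profile on the scale of the bandwidth.

One point about the hypotheses must be made plainly. GGHH ask only that the kernel's derivative be bounded, whereas we ask also that it be Riemann integrable. This holds if the derivative is continuous, or if it has bounded variation, which is the usual requirement for applying strong approximation. With boundedness alone the theorem is false, for each of the two signs, as we show by example. The example plays no part in the proof of the positive result.

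## 2. METHODOLOGY

**2.1. The weighted estimator.** The data $X_1,\dots,X_n$ are independent with density $f$, and so are distinct with probability 1. For a probability vector $p$, a kernel $K$ and a bandwidth $h>0$, write

$$\hat f(x|p)=h^{-1}\sum_{i=1}^n p_i\,K\Big(\frac{x-X_i}{h}\Big),\qquad \widehat F(x|p)=\int_{-\infty}^x\hat f(y|p)\,dy,\qquad \hat\lambda=\frac{\hat f}{1-\widehat F}\,.$$

Wherever $\widehat F<1$, the quotient rule shows that $\hat\lambda'$ has the sign of

$$\hat\lambda_1=(1-\widehat F)\,\hat f'+\hat f^{\,2}. \tag{2.1}$$

Fix $\mathcal I=[a,b]$. We write $\pi_\pm$ for the probability that some $p$, with every $p_i>0$, satisfies $\pm\hat\lambda'(x|p)>0$ for all $x\in\mathcal I$.

Replacing $K$ by $sK(s\,\cdot)$ and $h$ by $sh$ leaves the estimators unchanged. A compactly supported kernel may therefore be taken to vanish outside $[-1,1]$.

**2.2. Construction of the weights.** Let $\sigma=\pm1$ be the desired sign, and put $\mathcal J=[a-2h,\,b+2h]$. Let $y_\sigma$ be the right-hand end of $\mathcal J$ if $\sigma=1$, and the left-hand end if $\sigma=-1$. The Laplace density $g(y)=(2h)^{-1}\exp(-|y-y_\sigma|/h)$ is proportional to $e^{\sigma y/h}$ on $\mathcal J$.

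Let $T(y)$ be the datum nearest to $y$, taking the smaller in the case of a tie. Define

$$q_i=\int_{\{y\,:\,T(y)=X_i\}}g(y)\,dy\,. \tag{2.2}$$

For distinct data the $q_i$ are strictly positive and sum to 1. Our weights are

$$p=t\,q+(1-t)\,e_{\max}\,, \tag{2.3}$$

where $0<t<1$ and $e_{\max}$ puts unit mass on the largest datum. The vector $q$ gives $\hat f'$ the sign $\sigma$, and taking $t$ small makes the square in (2.1) negligible.

## 3. THEORETICAL PROPERTIES

GGHH state (1.1) under the following assumptions, which we label (C$_0$). The density $f$ is bounded away from 0 on an open interval containing $\mathcal I$; the kernel is a symmetric, compactly supported density with a bounded derivative on the real line; and $h\to0$ and $nh^3\to\infty$.

Our assumption on the kernel, labelled (C$_1$), is that $K$ is a differentiable probability density on the real line, vanishing outside $[-1,1]$, and that $K'$ is bounded and continuous almost everywhere (equivalently, Riemann integrable). Symmetry is not required.

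**Theorem 3.1.** *Assume* (C$_1$). *There is a constant $\delta\in(0,1)$, depending only on $K$, with the following properties for all $n\ge1$ and $h>0$.*

(a) *Suppose the data are distinct, and every point of $\mathcal J$ is less than $\delta h$ from some datum. Then for each $\sigma$ and all sufficiently small $t$, the weights* (2.3) *are strictly positive and satisfy $\sigma\hat\lambda'(\cdot|p)>0$ on $\mathcal I$.*

(b) *If $f\ge m>0$ on $\mathcal J$ then*

$$1-\pi_\pm\le \frac{2(b-a+4h)}{\delta h}\,\exp\big(-\tfrac12\,m\delta\,nh\big). \tag{3.1}$$

*In particular, if $f$ is bounded away from 0 on an open interval containing $\mathcal I$, and $h\to0$, then* (1.1) *holds for every $B>0$.*

**Remark 3.1:** *Size of the bandwidth.* Under the conditions of the last sentence of the theorem, suppose $nh/\log n\to\infty$. Then the bound (3.1) is summable in $n$. By the Borel–Cantelli lemma, with probability 1 both constraints can be met for all large $n$. GGHH require $nh^3/\log n\to\infty$ for this conclusion.

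**Remark 3.2:** *Order of the exponent.* If no datum lies in $[a-h,a+h]$ then $\hat f(a|p)=\hat f'(a|p)=0$ for every $p$, and neither strict constraint can be met. Hence, if $f\le m_1$ near $a$, we have $1-\pi_\pm\ge(1-2m_1h)^n\ge\exp(-4m_1nh)$ for small $h$. Thus $nh$ is the correct order of the exponent for such densities.

**Remark 3.3:** *Role of the weights.* The weights (2.3) are far from uniform. They show that the optimisation problem of GGHH is feasible, and are not proposed as its solution. We do not address the convergence rates that GGHH state, without proof, in their Theorem 4.2.

Our second result explains why (C$_1$) mentions continuity of $K'$.

**Theorem 3.2.** *There is a symmetric density $K$, supported on $[-1,1]$ and having a bounded derivative on the real line, such that $\pi_+=\pi_-=0$ for every $f$, every $n$ and every $0<h\le\frac12(b-a)$. Consequently* (C$_0$) *alone does not imply* (1.1)*, for either sign.*

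**Remark 3.4:** *Source of the failure.* For this kernel, every $\hat f'(\cdot|p)$ vanishes on a dense set. It therefore cannot be uniformly close to a nonzero constant, as formula (A.1) of GGHH requires.

## APPENDIX A: *Proof of Theorem 3.1*

Let $\omega_\delta(u)$ be the oscillation of $K'$ on $(u-\delta,u+\delta)$, that is, its supremum there minus its infimum. This function is lower semicontinuous, hence measurable. It is at most $2\sup|K'|$, and it tends to 0 as $\delta\to0$ at each continuity point of $K'$. By bounded convergence we may fix $\delta\in(0,1)$ such that $\int_{-2}^2\omega_\delta\le e^{-4}$.

*Step 1: Slope of the density estimator.* Assume the hypothesis of (a), and let $x\in\mathcal I$. Put $u^*=\{x-T(x-hu)\}/h$. This is a nondecreasing function of $u$, and $|u^*-u|<\delta$ for $|u|\le2$. It follows that $|u^*|>1$, and so $K'(u^*)=0$, whenever $|u|\ge2$. For $|u|\le 2$ we have $g(x-hu)=g(x)\,e^{-\sigma u}$. Therefore, by (2.2) and the substitution $y=x-hu$,

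$$\hat f'(x|q)=h^{-2}\int K'\Big(\frac{x-T(y)}{h}\Big)\,g(y)\,dy=h^{-1}g(x)\int_{-2}^{2}K'(u^*)\,e^{-\sigma u}\,du\,.$$

Replacing $u^*$ by $u$ changes the last integral by at most $e^2\int_{-2}^2\omega_\delta\le e^{-2}$. Since $K$ is Lipschitz we may integrate by parts, obtaining

$$\sigma\int_{-2}^2K'(u)\,e^{-\sigma u}\,du=\int_{-1}^1K(u)\,e^{-\sigma u}\,du\ge e^{-1}.$$

Hence $\sigma\hat f'(x|q)\ge c$ on $\mathcal I$, where $c=(e^{-1}-e^{-2})\,h^{-1}\min_{\mathcal I}g>0$.

*Step 2: Slope of the hazard estimator.* Some datum is within $\delta h$ of $b+2h$, so the largest datum exceeds $b+h$. On a neighbourhood of $\mathcal I$, therefore, $\hat f(\cdot|p)=t\hat f(\cdot|q)$ and $\widehat F(\cdot|p)=t\widehat F(\cdot|q)\le t$. Also $0\le\hat f(\cdot|q)\le h^{-1}\sup K$. By (2.1), for all $x\in\mathcal I$,

$$\sigma\hat\lambda_1(x|p)\ge(1-t)\,t\,c-t^2\,(h^{-1}\sup K)^2 .$$

This is positive for small $t$. Since $p_i\ge tq_i>0$, part (a) is proved.

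*Step 3: Empty cells.* Divide $\mathcal J$ into $\lceil|\mathcal J|/(\delta h)\rceil\le2|\mathcal J|/(\delta h)$ equal cells. Their length lies between $\frac12\delta h$ and $\delta h$. If the interior of every cell contains a datum then, with probability 1, part (a) applies. A given interior is empty with probability at most $(1-\frac12m\delta h)^n\le\exp(-\frac12m\delta nh)$. Summing over cells gives (3.1).

Finally, suppose $f\ge m>0$ on an open interval containing $\mathcal I$, and $h\to0$. For large $n$ that interval contains $\mathcal J$, and $\frac12m\delta\ge Bh^2$. Then (1.1) follows from (3.1). ∎

## APPENDIX B: *Proof of Theorem 3.2*

*The kernel.* Pompeiu (1907) constructed a strictly increasing, everywhere differentiable function on an interval, whose derivative is bounded and vanishes on a dense set. Restricting and rescaling it, we obtain such a function $P$ on $[0,3]$ with $P(0)=0$ and $P'(0)>0$. By compactness, $P(y)/y$ on $(0,3]$ and $\{P(3y)-P(y)\}/y$ on $(0,1]$ lie between two positive constants.

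For $M\ge2\pi$, to be chosen below, put

$$k(u)=s^2\{2+\sin(M/s)\},\qquad s=1-u^2,$$

when $|u|<1$, and $k(u)=0$ otherwise. Let $K$ be $P\circ k$, normalised to integrate to 1. Then $K$ is symmetric and has a bounded derivative on the real line.

Since $k$ is nonconstant on every subinterval of $(-1,1)$, the set $Z=\{K'=0\}$ is dense in the line. It is a $G_\delta$ set, because $K'$ is a pointwise limit of continuous functions. By Baire's theorem, any finite intersection of translates of $Z$ is dense. Ciesielski (2018) uses translates of Pompeiu's function in a similar way, and Talagrand (1982) studies the link between Riemann integrability and the behaviour of translates.

*The minus sign.* Some $x\in\mathcal I$ lies in all the sets $X_i+hZ$. At this point $\hat f'(x|p)=0$, and so $\hat\lambda_1(x|p)\ge0$, for every $p$. Hence $\pi_-=0$.

*The plus sign.* Put $L(u)=\int_u^\infty K$. Define $H=K^2/L+\min(K',0)$ on $(-1,1)$, and $H=0$ elsewhere. By an *end segment* we mean a nonempty open subinterval of $(-1,1)$ having $-1$ or $1$ as an endpoint. We need two facts.

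(i) *If $M$ is large then $\int_AH<0$ for every end segment $A$.*

Here $C_1,C_2,\dots$ are positive constants not depending on $M$ or $A$. The ratio $K(u)/(1-|u|)^2$ lies between two such constants, as does $\int P\circ k$. Thus $K^2/L\le C_1$ on $(-1,1)$, and $|\int_AK'|\le C_2|A|$.

Let $r=|A|/2\le1$. On part of $A$, the variable $s$ runs monotonically through $(0,r)$. Let $z_0<z_1<\cdots$ be the numbers exceeding $M/r$ that equal $\pi/2$ modulo $2\pi$, so that $z_0\le 2M/r$. As $M/s$ passes from $z_j$ to $z_j+\pi$, the value of $k$ passes from $3(M/z_j)^2$ to less than $(M/z_j)^2$. Hence

$$\int_A|K'|\ge C_3\sum_j\Big(\frac M{z_j}\Big)^2\ge\frac{C_3M^2}{2\pi z_0}\ge C_4M|A|\,.$$

Since $\min(K',0)=\frac12(K'-|K'|)$, we obtain $\int_AH\le(C_1+\frac12C_2-\frac12C_4M)\,|A|$. This proves (i), and we fix $M$ accordingly.

(ii) *For almost every $(u_1,\dots,u_n)$ there is a sequence $t_l\to0$ such that $K'(u_i+t_l)\to\min\{K'(u_i),0\}$ for all $i$.*

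For $G\subseteq\{1,\dots,n\}$, let $U_G$ be the set of vectors for which some sequence $t_l\to0$ gives the limit 0 when $i\in G$, and the limit $K'(u_i)$ when $i\notin G$. Being a projection of a Borel subset of $\mathbb R^n\times\mathbb R^{\mathbb N}$, the set $U_G$ is Lebesgue measurable.

Fix the coordinates indexed by $G$, and choose $t_l\to0$ in the dense set $\bigcap_{i\in G}(Z-u_i)$. Then $K'(\cdot+t_l)\to K'$ in $L^1$, and so almost everywhere along a subsequence. Thus almost every choice of the remaining coordinates gives a point of $U_G$. By Fubini's theorem, almost every vector lies in all the sets $U_G$. Taking $G=\{i:K'(u_i)>0\}$ proves (ii).

Now put $u_i=(x-X_i)/h$. By Fubini's theorem again, with probability 1 the conclusion of (ii) holds for almost every $x$. Take such a sample, and suppose that some strictly positive $p$ gives $\hat\lambda'(\cdot|p)>0$ on $\mathcal I$. In particular, $\sum_ip_iL(u_i)=1-\widehat F(x|p)>0$ there. For almost every $x\in(a,b)$, letting $l\to\infty$ in $\hat\lambda_1(x+ht_l|p)>0$ gives

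$$\Big\{\sum_ip_iL(u_i)\Big\}\sum_ip_i\min\{K'(u_i),0\}+\Big\{\sum_ip_iK(u_i)\Big\}^2\ge0\,.$$

By the Cauchy–Schwarz inequality, the square is at most $\{\sum_ip_iL(u_i)\}\sum_{|u_i|<1}p_iK(u_i)^2/L(u_i)$. Therefore $\sum_ip_iH(u_i)\ge0$ for almost every $x\in(a,b)$, and so

$$\sum_ip_i\int_a^bH\Big(\frac{x-X_i}h\Big)\,dx\ge0\,.$$

As $x$ runs over $(a,b)$, each $u_i$ runs over an interval of length at least 2. That interval meets $(-1,1)$ in an end segment or not at all. By (i) and the last display, none of these intervals meets $(-1,1)$. But then $\hat f(\cdot|p)$ vanishes on $(a,b)$, contradicting $\hat\lambda'(\cdot|p)>0$. Hence $\pi_+=0$.

For the last assertion of the theorem, take $a<b$, any $f$ satisfying (C$_0$), and $h=n^{-1/5}$. The right-hand side of (1.1) then tends to 1, while $\pi_\pm=0$ for all large $n$. ∎

## REFERENCES

CIESIELSKI, K.C. (2018). Monsters in calculus. *Amer. Math. Monthly* **125**, 739–744.

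GIFFORD, J.A., GIJBELS, I., HALL, P. AND HUANG, L.-S. Nonparametric estimation of hazard rate under the constraint of monotonicity. Manuscript.

GROENEBOOM, P. AND JONGBLOED, G. (2011). Smooth and non-smooth estimates of a monotone hazard. arXiv:1102.3999.

HALL, P. AND HUANG, L.-S. (2001). Nonparametric kernel regression subject to monotonicity constraints. *Ann. Statist.* **29**, 624–647.

HALL, P., HUANG, L.-S., GIFFORD, J.A. AND GIJBELS, I. (2001). Nonparametric estimation of hazard rate under the constraint of monotonicity. *J. Comput. Graph. Statist.* **10**, 592–614.

HALL, P. AND PRESNELL, B. (1999). Intentionally biased bootstrap methods. *J. Roy. Statist. Soc. Ser. B* **61**, 143–158.

KOMLÓS, J., MAJOR, P. AND TUSNÁDY, G. (1975). An approximation of partial sums of independent RV's, and the sample DF. I. *Z. Wahrscheinlichkeitstheorie verw. Gebiete* **32**, 111–131.

LELUC, R., PORTIER, F., ZHUMAN, A. AND SEGERS, J. (2023). Speeding up Monte Carlo integration: control neighbors for optimal convergence. LIDAM Discussion Paper ISBA 2023/19, UCLouvain.

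POMPEIU, D. (1907). Sur les fonctions dérivées. *Math. Ann.* **63**, 326–332.

TALAGRAND, M. (1982). Closed convex hull of set of measurable functions, Riemann-measurable functions and measurability of translations. *Ann. Inst. Fourier* **32**, 39–69.

YAKOWITZ, S., KRIMMEL, J.E. AND SZIDAROVSZKY, F. (1978). Weighted Monte Carlo integration. *SIAM J. Numer. Anal.* **15**, 1289–1300.
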